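\documentclass[twoside]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[left=2cm,right=2cm,top=2cm,bottom=2cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\qed}{\hfill$\Box$\par\medskip}
\newenvironment{Proof}{\noindent{\sc Proof.}}{\qed}
\def\RR{{\mathbb R}}
\def\XX{{\mathbb X}}
\def\x{\mathbf{x}}
\def\y{\mathbf{y}}
\def\p{\mathbf{p}}
\def\q{\mathbf{q}}
\def\h{\mathbf{h}}

\title{Local manifold coordinates from a difference of squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A theorem of Chui and Mhaskar states that the squared Euclidean distances to $d$ suitable points of a $d$--dimensional sub--manifold of $\RR^D$ are local coordinates, with an explicit radius and explicit distortion bounds. We derive it in a few lines by factoring a difference of two squares. The Jacobian of the coordinate map is never computed, and no quantitative inverse function theorem is used. The argument improves both distortion constants and gives a chart of four times the radius. The part of the theorem that describes the image is false as printed, already for a circle: it should assert an inclusion, and its radius lacks a factor. We prove the corrected statement, with a constant within a factor $8/7$ of the best possible.
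\end{abstract}

\section{Introduction}

In manifold learning, data in $\RR^D$ are supposed to lie on an unknown manifold $\XX$ of much smaller dimension $d$. Classical approximation methods become available as soon as one has local coordinates on $\XX$ that can be computed from the data. Jones, Maggioni, and Schul \cite{jms} obtained such coordinates from heat kernels and from eigenfunctions of the Laplacian. Chui and Mhaskar \cite[Theorem~2.2]{cm} showed that one may simply use the squared ambient distances to $d$ nearby points, which they call coordinate stars. Their chart forms the first layer of the deep net in \cite{cm}, and was later used by Chui, Lin, and Zhou \cite{clz} in a study of learning rates.

The proof in \cite{cm} is the only earlier one that we know. It writes the Jacobian of the chart as a product of two variable matrices, and establishes a lemma with four estimates on these matrices. The estimates are then inserted into the contraction argument that proves the inverse function theorem in \cite[Theorem~9.24]{rudin}. The distortion bounds come last, from bounds on the Jacobian and its inverse and a two--sided comparison of geodesic and coordinate distances.

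Our aim is to show that the argument becomes much shorter when it is run in the opposite order. Since the coordinates are quadratic, their values at two points can be compared exactly. This gives the distortion bounds at once, and the other assertions follow from the lower bound with no further estimates.

The tools are not new. Subtracting squared distances is the classical first step of trilateration, for which perturbation bounds in flat space are given by Arias-Castro \cite[Lemma~10]{ac} and by Arias-Castro, Javanmard, and Pelletier \cite{ajp}. Maps whose components are squared distances are studied from the viewpoint of differential topology by Ichiki and Nishimura \cite{in}. The connectedness argument that we use for the image is standard. The chart, the hypotheses, and the idea of comparing the chart with its linear part at the center are all from \cite{cm}.

The main features of this note are the following.
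\begin{itemize}
\item One scalar identity replaces the matrix lemma of \cite{cm}. No estimate from \cite{cm} is assumed.
\item The inverse function theorem enters only in its qualitative form. It supplies no radius, no constant, and no injectivity on a prescribed ball.
\item Part (a) of the theorem is proved under the original hypotheses, with better constants.
\item Part (b) cannot be proved as printed, since it has a counterexample. We prove a corrected version, which is stronger than the one given by the argument of \cite{cm} and suffices for the construction there.
\end{itemize}

Section~\ref{mainsect} contains the statement, the counterexample, and the complete proof. In Section~\ref{extsect}, we recover the chart onto a cube and treat parametrizations other than the exponential map.

\section{Main ideas and results}\label{mainsect}

After a short outline in Sub--section~\ref{ideasect}, the theorem is stated and proved in Sub--section~\ref{coordsect}. Throughout, $\|\cdot\|$ denotes the Euclidean norm of a vector or the operator norm of a matrix, and $B_d(\q,r)$ is the closed ball in $\RR^d$ with center $\q$ and radius $r$.

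\subsection{Outline of the main idea}\label{ideasect}

For any three points $\x,\y,\mathbf{a}\in\RR^D$,
\begin{equation}\label{squares}
\|\x-\mathbf{a}\|^2-\|\y-\mathbf{a}\|^2=(\x-\y)\cdot(\x+\y-2\mathbf{a}).
\end{equation}
We put the center of the chart at the origin, and take for $\mathbf{a}$ a coordinate star.
\begin{enumerate}
\item The Cauchy--Schwarz inequality, applied to \eqref{squares}, is the upper distortion bound.
\item If $\x,\y\in\XX$ are near the origin, the first factor is almost a tangent vector and the second is almost $-2\mathbf{a}$. By hypothesis, no tangent direction is nearly orthogonal to all the stars. This is the lower bound.
\item A smooth map between $d$--dimensional spaces with such a lower bound is a diffeomorphism onto its image, and the image contains a ball of corresponding radius.
\end{enumerate}

\subsection{Local coordinate learning}\label{coordsect}

The setting is that of \cite{cm}. Let $\XX\subset\RR^D$ be a smooth, compact, connected sub--manifold of dimension $d$, let $\rho$ be its geodesic distance, and fix $\x_0^*\in\XX$. We identify $\RR^d$ with $\RR^d\times\{0\}\subset\RR^D$, and write $\pi_c$ for the orthogonal projection onto it. After a rigid motion, $\x_0^*=0$ and the tangent space at $\x_0^*$ is $\RR^d$.

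Let $u$ be the exponential map at $\x_0^*$, so that $u(0)=0$ and $u'(0)\h=\h$ for $\h\in\RR^d$. Let $\delta^*,\kappa>0$ be such that $u$ is a diffeomorphism on $B_d(0,\delta^*)$ and
\begin{equation}\label{kappa}
\|u'(\q)-u'(0)\|\le\kappa\|\q\|,\qquad \q\in B_d(0,\delta^*).
\end{equation}
Put $\eta^*=\min(\delta^*,1/(2\kappa))$. The points $\x_\ell^*=u(\q_\ell)$, $\ell=1,\dots,d$, are \emph{coordinate stars} if $\|\q_\ell\|\le\eta^*$ and, for some $\gamma>0$, the $d\times d$ matrix $A$ with columns $\pi_c(\x_\ell^*)$ satisfies
\begin{equation}\label{stars}
\|A\h\|\ge\gamma\|\h\|,\qquad \h\in\RR^d.
\end{equation}
(In the notation of \cite{cm}, $u'=J^T$ and $A=-J(0)U(0)$.) Finally, let
$$
\beta^*=\frac12\min\left(\eta^*,\frac{\gamma}{8\sqrt d}\right),\qquad
\Psi=(\Psi_\ell)_{\ell=1}^d,\qquad \Psi_\ell(\q)=\|u(\q)-\x_\ell^*\|^2 .
$$

The geodesic $u(t\q)$, $0\le t\le1$, has length $\|\q\|$, and is at least as long as its chord. Hence
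\begin{equation}\label{radial}
\|u(\q)\|\le\|\q\|,\qquad\mbox{and in particular}\qquad \|\x_\ell^*\|\le\eta^*.
\end{equation}
Thus $\gamma\le\|\pi_c(\x_1^*)\|\le\eta^*$, so that $\beta^*=\gamma/(16\sqrt d)$ and $8\beta^*<\eta^*$.

\begin{theorem}\label{maintheo}{\rm (cf. \cite[Theorem~2.2]{cm})}\\
{\rm (a)} $\Psi$ maps the open ball $\{\|\q\|<8\beta^*\}$ diffeomorphically onto an open subset of $\RR^d$. In particular, it is a diffeomorphism on $B_d(0,2\beta^*)$. For $\p,\q\in B_d(0,2\beta^*)$, the points $\x=u(\p)$ and $\y=u(\q)$ satisfy
\begin{equation}\label{distortion}
\gamma\,\rho(\x,\y)\le\|\Psi(\p)-\Psi(\q)\|\le4\sqrt d\,\eta^*\rho(\x,\y).
\end{equation}
{\rm (b)} $\Psi$ maps $B_d(0,\beta^*)$ diffeomorphically onto a set that contains $B_d(\Psi(0),\frac74\gamma\beta^*)$.
\end{theorem}

\begin{rem}{\rm
In \cite{cm}, the constants in \eqref{distortion} are $\gamma/2$ and $32\sqrt d\,\eta^*$, so part (a) above contains part (a) there. Part (b) of \cite{cm} states that the image of $B_d(0,\beta^*)$ equals $B_d(\Psi(0),\beta^*)$. This is incompatible with scaling: a dilation of $\RR^D$ by $\lambda$ multiplies $\gamma$ and $\beta^*$ by $\lambda$, but $\Psi$ by $\lambda^2$. What the contraction argument cited in \cite{cm} gives is that the image contains $B_d(\Psi(0),\gamma\beta^*)$, and part (b) above implies this. When $\gamma\ge4/7$, it also shows that the printed ball is covered.\qed
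}\end{rem}

\begin{example}\label{circle}{\rm
Let $\XX$ be the unit circle $u(q)=(\sin q,1-\cos q)$. Since $\|u'(q)-u'(0)\|=2|\sin(q/2)|\le|q|$, we may take $\kappa=\delta^*=1$ and $\eta^*=1/2$. Choose $q_1=1/2$, so that $\gamma=\sin(1/2)<1/2$ and $\beta^*=\gamma/16$. The function $\Psi(q)=2-2\cos(1/2-q)$ is decreasing on $[-\beta^*,\beta^*]$, and maps it onto the interval with end points
$$
2-2\cos(1/2)\cos\beta^*\ \pm\ 2\gamma\sin\beta^* .
$$
The midpoint is not $\Psi(0)$, so the image is not a ball of any radius about $\Psi(0)$. The half--length is less than $2\gamma\beta^*<\beta^*$, so the image does not even contain $B_1(\Psi(0),\beta^*)$. Both changes to the printed statement are therefore necessary, and the constant $7/4$ cannot be replaced by $2$.\qed
}\end{example}

We turn to the proof of Theorem~\ref{maintheo}, which rests on the following estimate.

\begin{lemma}\label{keylemma}
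Let $0<r\le\eta^*$, $\p,\q\in B_d(0,r)$, $\x=u(\p)$, $\y=u(\q)$. Then $\rho(\x,\y)\le\frac32\|\p-\q\|$, and
\begin{equation}\label{key}
\|\Psi(\p)-\Psi(\q)\|\ge(2\gamma-4\sqrt d\,r)\,\|\p-\q\|.
\end{equation}
\end{lemma}

\begin{Proof}
Put $\h=\p-\q$. The curve $u(\q+t\h)$, $0\le t\le1$, joins $\y$ to $\x$ in $\XX$. By \eqref{kappa}, its velocity differs from $\h$ by at most $\kappa r\|\h\|\le\|\h\|/2$. Integration over $t$ gives
$$
\|\x-\y\|\le\rho(\x,\y)\le\tfrac32\|\h\|,\qquad \|\x-\y-\h\|\le\kappa r\|\h\|.
$$
By \eqref{squares},
$$
\Psi_\ell(\p)-\Psi_\ell(\q)+2\,\h\cdot\x_\ell^*=(\x-\y)\cdot(\x+\y)-2\,(\x-\y-\h)\cdot\x_\ell^*,
$$
and by \eqref{radial}, the right hand side has absolute value at most $3r\|\h\|+2\kappa\eta^*r\|\h\|\le4r\|\h\|$. The numbers $\h\cdot\x_\ell^*$ are the components of $A^T\h$, so $\Psi(\p)-\Psi(\q)$ lies within $4\sqrt d\,r\|\h\|$ of $-2A^T\h$. A square matrix and its transpose have the same singular values, so \eqref{stars} gives $\|A^T\h\|\ge\gamma\|\h\|$, and \eqref{key} follows.
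\end{Proof}

Besides the lemma, we use only the textbook statement of the inverse function theorem \cite[Theorem~C.34]{lee}: a smooth map from an open subset of $\RR^d$ to $\RR^d$, whose derivative at a point is invertible, maps some open neighborhood of that point diffeomorphically onto an open set.

\medskip
\noindent\textsc{Proof of Theorem~\ref{maintheo}.}
(a) By \eqref{squares} and \eqref{radial}, $|\Psi_\ell(\p)-\Psi_\ell(\q)|\le4\eta^*\|\x-\y\|\le4\eta^*\rho(\x,\y)$ for each $\ell$, which gives the upper bound in \eqref{distortion}. The lemma with $r=2\beta^*$ gives the lower bound:
$$
\|\Psi(\p)-\Psi(\q)\|\ge\tfrac32\gamma\|\p-\q\|\ge\gamma\rho(\x,\y).
$$
The constant in \eqref{key} is positive for every $r<8\beta^*$, so $\Psi$ is one--to--one on $\{\|\q\|<8\beta^*\}$. Taking $\p=\q+t\h$ in \eqref{key}, dividing by $t$, and letting $t\downarrow0$, we see that $\Psi'(\q)\h\ne0$ on this ball whenever $\h\ne0$. Hence $\Psi$ is a one--to--one local diffeomorphism there, that is, a diffeomorphism onto an open set.

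(b) Let $K=\Psi(B_d(0,\beta^*))$, and let $V$ be the open ball with center $\Psi(0)$ and radius $\frac74\gamma\beta^*$. By \eqref{key} with $r=\beta^*$ and $\q=0$, no point with $\|\p\|=\beta^*$ is mapped into $V$. Therefore $V\cap K=V\cap\Psi(\{\|\p\|<\beta^*\})$, which is open by (a). This set contains $\Psi(0)$, and is closed in $V$ because $K$ is compact. Since $V$ is connected, $K$ contains $V$, and hence also its closure.
\qed

\section{Extensions}\label{extsect}

Two further problems are treated in \cite[Section~3]{cm} by means of the chart. We indicate what the argument above provides for each.

\subsection{Pre--image problem}

The approximation scheme and the pre--image problem in \cite{cm} require a diffeomorphism onto $[-1,1]^d$, which \cite[Remark~2.1]{cm} derives from the printed form of part (b). It can be recovered by a change of normalization. Put
$$
\Phi(\x)=\frac{\sqrt d}{\gamma\beta^*}\left(\|\x-\x_\ell^*\|^2-\|\x_0^*-\x_\ell^*\|^2\right)_{\ell=1}^d,\qquad
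\mathbb{U}=\{\x\in u(B_d(0,\beta^*)) : \Phi(\x)\in[-1,1]^d\}.
$$
Then $\mathbb{U}$ is a neighborhood of $\x_0^*$ in $\XX$. Since $[-1,1]^d\subset B_d(0,\sqrt d)$, Theorem~\ref{maintheo}(b) shows that the quadratic map $\Phi$ takes $\mathbb{U}$ diffeomorphically onto $[-1,1]^d$. Thus each point of the cube has exactly one pre--image in $\mathbb{U}$. By \eqref{distortion}, the pre--image is stable:
$$
\rho(\x,\y)\le\frac{\beta^*}{\sqrt d}\,\|\Phi(\x)-\Phi(\y)\|,\qquad \x,\y\in\mathbb{U}.
$$

\subsection{Out of sample extension}

To reach points off $\XX$, Chui and Mhaskar replace $u$ by a parametrization $v$ of an $s$--dimensional thickening of $\XX$, where $d\le s\le D$. This need not be an exponential map. Our proof, however, used geodesics through $\x_0^*$ only to obtain \eqref{radial}.

Let $v:B_s(0,\delta^*)\to\RR^D$ be any smooth map with $v(0)=0$ and $v'(0)\h=\h$ that satisfies \eqref{kappa}. Choose $s$ stars and define $\gamma$, $\beta^*$, $\Psi$ as before, with $v,s$ in place of $u,d$. Let $\rho$ be the distance defined by lengths of curves in the image of $v$. Integrating \eqref{kappa} gives $\|v(\q)\|\le\frac32\|\q\|$ on $B_s(0,\eta^*)$, which is \eqref{radial} with an additional factor $3/2$. In particular, $\gamma\le\frac32\eta^*$, so that again $\beta^*=\gamma/(16\sqrt s)$ and $8\beta^*<\eta^*$. The only effect on the estimates is that $4$ becomes $6$, both in \eqref{key} and in the upper bound. Consequently, $\Psi$ is a diffeomorphism on $\{\|\q\|<16\beta^*/3\}$,
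$$
\tfrac56\gamma\,\rho(v(\p),v(\q))\le\|\Psi(\p)-\Psi(\q)\|\le6\sqrt s\,\eta^*\rho(v(\p),v(\q)),\qquad \p,\q\in B_s(0,2\beta^*),
$$
and the image of $B_s(0,\beta^*)$ contains $B_s(\Psi(0),\frac{13}{8}\gamma\beta^*)$.

\end{document}
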